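\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\script}[1]{\mathcal{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Can}{\mathcal{C}}
\newcommand{\avg}{\operatorname{Avg}}

\begin{document}

\title{Fixed Representing Functions for Random Variables with Measurability Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neely showed that countably many random elements of Borel spaces, each measurable with respect to the sigma algebra generated by a union of given sigma algebras, are Borel functions of a common family of real variables, one variable for each sigma algebra. This paper shows, under the same hypotheses, that the representing functions need only the sum of the relevant variables and can be fixed in advance. Fixed upper semianalytic functions give a sure representation, and fixed functions of Baire class two give an almost sure one. Two converse theorems determine when more regularity is possible. For countably many countably generated sigma algebras on a Borel space, the Borel functions of a random element have sure representations of bounded Baire class if and only if the element agrees piecewise with countably many functions that each use a single sigma algebra. Hence, in that setting, either one explicit function of class two represents everything or no countable class suffices. For countably many sigma algebras that are separable under a probability measure, we characterize when class one suffices almost surely. As an application, every causal measurable control policy with decisions in a Borel space can be run from one additive real register with fixed readout functions.
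\end{abstract}

\section{Introduction}

Let $(\Omega,\script{F})$ be a measurable space with subsigma algebras $\script{H}_1$ and $\script{H}_2$, and let $X:\Omega\rightarrow[0,1]$ be $\sigma(\script{H}_1\cup\script{H}_2)$-measurable. An extension of the Doob-Dynkin lemma by Neely \cite{neely} gives $X=h(Y_1,Y_2)$, where $h$ is Borel and $Y_j:\Omega\rightarrow[0,1]$ is $\script{H}_j$-measurable. With only one sigma algebra we could put $Y_1=X$ and let $h$ be the identity. How much of the complexity of $X$ can be moved into the variables $Y_j$ when there are several? Can one function $h$ serve for all $X$?

The general setting has an arbitrary family $(\script{H}_j)_{j\in J}$ of subsigma algebras. For nonempty $I\subseteq J$ write $\script{H}_I=\sigma(\cup_{j\in I}\script{H}_j)$. Fix $K\subseteq\N$. For $k\in K$ let $J_k\subseteq J$ be nonempty, and let $X_k$ take values in a Borel space, which we identify with a Borel subset of $[0,1]$. The main theorem of \cite{neely} (Proposition 2 there) says that the constraints
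\begin{equation}\label{eq:constraints}
X_k \mbox{ is $\script{H}_{J_k}$-measurable}\quad\forall k\in K
\end{equation}
are equivalent to a representation
\begin{equation}\label{eq:neely}
X_k=h_k\big((Y_j)_{j\in\tilde J_k}\big)\quad\forall k\in K
\end{equation}
with $\script{H}_j$-measurable $Y_j:\Omega\rightarrow[0,1]$, countable $\tilde J_k\subseteq J_k$, and Borel $h_k$. The functions $h_k$ depend on the problem, and the theorem says nothing further about their regularity.

Our first result, Theorem \ref{thm:fixed}, keeps these hypotheses and strengthens \eqref{eq:neely} to
\begin{equation}\label{eq:intro}
X_k=u_k\Big(\sum_{j\in J_k}Y_j\Big)\ \mbox{ surely},\qquad
X_k=g_k\Big(\sum_{j\in J_k}Y_j\Big)\ \mbox{ almost surely}.
\end{equation}
The second equality refers to any prescribed probability measure. The functions $u_k,g_k:[0,1]\rightarrow[0,1]$ do not depend on the space, the sigma algebras, the sets $J_k$, the elements $X_k$, or the measure. Each $g_k$ is explicit and of Baire class two. Each $u_k$ is upper semianalytic, and it is Borel on a compact set that contains the range of the sum, so \eqref{eq:neely} is a consequence of \eqref{eq:intro}.

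Most of the paper concerns the limits of \eqref{eq:intro}. Call a function \emph{local} if it is measurable with respect to a single $\script{H}_j$. Call $X$ \emph{piecewise local} if there are local functions $W_1,W_2,\ldots$ with
\begin{equation}\label{eq:piecewise}
X(\omega)\in\{W_1(\omega),W_2(\omega),\ldots\}\quad\forall\omega\in\Omega.
\end{equation}
Suppose $J$ is countable and $X$ is an $\script{H}_J$-measurable element of a Borel space. Such a space has no preferred coordinates, so we consider all measurable functions $f(X)$ with values in $[0,1]$.
\begin{itemize}
\item Suppose $\Omega$ is a Borel space and each $\script{H}_j$ is countably generated. Theorem \ref{thm:gap} shows that one Borel function $h$ represents every $f(X)$ surely if and only if $X$ is piecewise local. Otherwise the Baire classes that are needed are unbounded among the countable ordinals. This produces a gap: either $g_1$ represents every $\script{H}_J$-measurable function into $[0,1]$ surely, or no Borel function does.
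\item Suppose each $\script{H}_j$ is separable under a given probability measure. Theorem \ref{thm:one} gives a necessary and sufficient condition for every $f(X)$ to have an almost sure representation of Baire class one. The condition fails whenever $P[X=W]=0$ for all local $W$.
\end{itemize}
Neither theorem assumes independence or a product structure. Section \ref{sec:counter} shows that both fail for arbitrary sigma algebras, even when there are only two.

\subsection{Applications to stochastic control}

Consider the control model of \cite{neely}, which includes opportunistic scheduling. A controller sees states $S_1,S_2,\ldots$ in an arbitrary measurable space and draws randomness from a sigma algebra $\script{G}$. Its decision $X_k$ lies in a Borel space and depends measurably on $\script{G}$ and $S_1,\ldots,S_k$. By \eqref{eq:intro}, every such policy has the form
\begin{equation}\label{eq:register}
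T_0=R,\qquad T_k=T_{k-1}+\theta_k(S_k),\qquad X_k=u_k(T_k),
\end{equation}
where $R$ is $\script{G}$-measurable. The policy enters only through the initial value $R$ and the increments $\theta_k$. In the canonical model with a Borel state space and a uniform randomization variable, $u_k$ can be replaced by a fixed Borel function, with sure equality, exactly when the state space is countable (Section \ref{sec:control}).

\subsection{Related work}

Sierpi\'nski \cite{sierpinski} proved under the continuum hypothesis that there is a Borel function $h$ such that every function of two real variables has the form $h(\theta_1(x),\theta_2(y))$. Larson, Miller, Stepr\=ans, and Weiss \cite{lmsw} study the existence and the Baire class of such universal functions under various axioms, including universal functions of a sum. The inner functions in that problem need not be measurable. Sums of inner functions also appear in Kolmogorov's superposition theorem \cite{kolmogorov}, where the inner functions are fixed and the outer ones vary. Upper semianalytic functions are universally measurable and are a standard tool in stochastic control \cite{bertsekas}. The proof of Theorem \ref{thm:fixed} combines classical devices, namely interleaving of digits and universal analytic sets.

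The closest work to Theorem \ref{thm:gap} is the theory of potential Borel classes of Louveau \cite{louveau} and Lecomte \cite{lecomte93}\cite{lecomte13}. It studies how far a Borel subset of a product can be simplified by refining the topology of each factor. The potential classes are known to be unbounded in the full plane \cite{lecomte93}, and also inside certain compact sets with acyclic finite levels \cite[Theorem 1.7]{lecomte13}. In particular, the nonexistence of a fixed Borel function in those cases is known. Lecomte also gives a test for whether a given pair of sets can be separated by a set of a given potential class \cite[Theorem 1.3]{lecomte13}. Theorem \ref{thm:gap} identifies all of the systems and all of the elements $X$, within its assumptions, for which unboundedness occurs.

Its proof uses the finite trees of Kechris, Solecki, and Todor\v{c}evi\'c \cite{kst}. The treatment of large sets of tree configurations follows the classical proofs of their dichotomy by Miller \cite{miller} and Bernshteyn \cite{bernshteyn}. Related covering dichotomies are due to de Rancourt and Miller \cite{drm}. The idea of running a continuous family of points through prescribed dense $G_\delta$ sets in all coordinates is from \cite[Lemma 2.4]{lecomte13}. Here these methods are combined with a splicing step that makes $X$ injective on the resulting compact set, and with a reading rule that recovers the parameter of the family exactly.

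For product measures, Erd\H{o}s and Oxtoby \cite{erdos} constructed sets that split every rectangle of positive measure. Their sets already rule out class one for two independent uniform variables. Vershik, Zatitskiy, and Petrov \cite{vzp} study the functions on a product measure space that become continuous after a change of metric on each factor. The covers by local sets in Section \ref{sec:one}, and the use of weak limits of such covers, are related to their notion of thickness. Theorem \ref{thm:one} treats arbitrary joint distributions, including singular ones.

\section{Preliminaries}

\subsection{Terminology}

Let $\N=\{1,2,3,\ldots\}$. Countable sets may be finite. A \emph{Borel space} is a measurable space isomorphic to a nonempty Borel subset of $[0,1]$. We identify $\Can=\{0,1\}^{\N}$ with the Cantor subset of $[0,1]$ through $x\mapsto\sum_i 2x_i3^{-i}$. For each $i$ fix a continuous $d_i:[0,1]\rightarrow[0,1]$ with $d_i(x)=x_i$ on $\Can$. A \emph{word} is a finite binary sequence. The length of a word $t$ is $|t|$, concatenation is written $tw$, and $[t]$ is the set of points of $\Can$ that extend $t$. The first $n$ digits of $x$ form the word $x|n$.

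A function from a Polish space to $[0,1]$ has \emph{class $0$} if it is continuous. For a countable ordinal $\alpha>0$, it has (Baire) \emph{class $\alpha$} if it is the pointwise limit of a sequence of functions of smaller classes. If $h$ has class $\alpha$ and $c$ is continuous, then $h\circ c$ has class $\alpha$. A function $u$ is \emph{upper semianalytic} if every set $\{u>a\}$ is analytic.

The following terms refer to the family $(\script{H}_j)_{j\in J}$, where $J$ is nonempty. We add the words ``for $I$'' when they refer to a subfamily $(\script{H}_j)_{j\in I}$. A \emph{local set} is a member of some $\script{H}_j$. A \emph{box} is the intersection of a nonempty finite list of local sets, called its \emph{sides}. Local and piecewise local functions were defined in the introduction; in \eqref{eq:piecewise} the $W_n$ take values in the same Borel space as $X$. The set $I$ is \emph{decomposable} if every $\script{H}_I$-measurable map into $\Can$ is piecewise local for $I$. If $\script{H}_I=\sigma(X)$ for an element $X$ of a Borel space that is piecewise local for $I$, then $I$ is decomposable by the Doob-Dynkin lemma.

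An \emph{encoding} is a family $Y=(Y_j)_{j\in J}$ of $\script{H}_j$-measurable functions $Y_j:\Omega\rightarrow[0,1]$. For countable $J$, a Borel function $h:[0,1]^J\rightarrow[0,1]$ is a \emph{decoder} for $Z:\Omega\rightarrow[0,1]$ if $Z=h(Y)$ surely for some encoding $Y$. \emph{Almost sure decoders} are defined in the same way. A \emph{statistic} of $X:\Omega\rightarrow V$ is a function $f(X)$ with $f:V\rightarrow[0,1]$ measurable. It is \emph{binary} if $f$ takes values in $\{0,1\}$.

\subsection{Standard results}

\begin{lem}\label{lem:standard}
The following hold. [The numbers refer to \cite{kechris}.]
\begin{itemize}
\item[a)] Every Borel space has a measurable injection into $\Can$ with a measurable left inverse. Given countably many measurable maps from a Borel space to $\Can$, some Polish topology generates its sigma algebra and makes all the maps continuous. [13.4, 13.11, 15.6]
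\item[b)] Disjoint analytic subsets of a Polish space are separated by a Borel set. For every Polish space $M$ there is an analytic $\script{U}\subseteq\Can\times M$ whose sections $\script{U}_c$, $c\in\Can$, include all analytic subsets of $M$. [14.7, 26.1]
\item[c)] A real Borel function on a Polish space has a continuous restriction to some countable intersection of dense open sets. [8.38]
\item[d)] Every Borel function from a Polish space to $[0,1]$ has some countable class. For each countable $\alpha$, some Borel subset of $\Can$ has an indicator that is not of class $\alpha$. [22.4, 24.3]
\item[e)] A function from a Polish space to $[0,1]$ has class one if and only if preimages of open sets are $F_\sigma$. Its restriction to each nonempty closed set then has a point of continuity. [24.10, 24.14]
\item[f)] (Pettis) If $A$ is a nonmeager analytic subset of a Polish group, then $A^{-1}A$ contains a neighborhood of the identity. [9.9, 21.6]
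\end{itemize}
\end{lem}

\begin{lem}\label{lem:record}
There are continuous functions $e_n:[0,1]\rightarrow[0,1]$, $n\in\N$, with the following property. For every $j$ and every sequence of $\script{H}_j$-measurable $W_n:\Omega\rightarrow[0,1]$, there is an $\script{H}_j$-measurable $Y_j:\Omega\rightarrow[0,1]$ with $W_n=e_n(Y_j)$ for all $n$.
\end{lem}

\begin{IEEEproof}
Fix a bijection $p:\N^2\rightarrow\N$ and put $e_n=\sum_i2^{-i}d_{p(n,i)}$. Write $W_n=\sum_i2^{-i}b_{n,i}$ with $\script{H}_j$-measurable binary digits, and let $Y_j\in\Can$ have digit $b_{n,i}$ in position $p(n,i)$.
\end{IEEEproof}

\section{Representation by fixed functions}

In this section the space $(\Omega,\script{F})$, the set $J$, and the sigma algebras $\script{H}_j\subseteq\script{F}$ are arbitrary.

We first define the fixed functions. Partition $\N$ into infinite sets $G_k$ and $G_k'$, for $k\in\N$, and finite sets $F_{k,q,r,m}$ of size $r$, for $k,r,m\in\N$ and rational $q\in[0,1]$. Define
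\begin{equation}\label{eq:g}
g_k(t)=\limsup_{(q,r,m)}\ q\prod_{i\in F_{k,q,r,m}}d_i(t)\quad\forall t\in[0,1],
\end{equation}
where the limit superior is taken along any enumeration of the triples. It has class two, since $\limsup_n a_n=\lim_n\lim_l\max(a_n,\ldots,a_{n+l})$.

Take $\script{U}$ from Lemma \ref{lem:standard}b with $M=\Can\times[0,1]$. For $t\in\Can$ let $t_{G_k},t_{G_k'}\in\Can$ be the subsequences of digits indexed by $G_k$ and $G_k'$. Define
\begin{equation}\label{eq:u}
u_k(t)=\sup\big(\{0\}\cup\{z:(t_{G_k},t_{G_k'},z)\in\script{U}\}\big)\quad\forall t\in\Can,
\end{equation}
and $u_k=0$ outside $\Can$. For $a\geq0$ the set $\{u_k>a\}$ is a projection of an analytic set, so $u_k$ is upper semianalytic.

\begin{thm}\label{thm:fixed}
Let $K\subseteq\N$. For $k\in K$ let $J_k\subseteq J$ be nonempty, let $V_k\subseteq[0,1]$ be Borel, and let $X_k:\Omega\rightarrow V_k$.

a) The constraints \eqref{eq:constraints} hold if and only if there are an encoding $Y$ with $\sum_{j\in J}\sup_\omega Y_j(\omega)\leq1$ and compact sets $L_k\subseteq[0,1]$ on which $u_k$ is Borel, such that the sums $T_k=\sum_{j\in J_k}Y_j$ surely satisfy
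$$T_k\in L_k,\qquad X_k=u_k(T_k)\quad\forall k\in K.$$

b) Suppose \eqref{eq:constraints} holds and $P$ is a probability measure on $(\Omega,\script{F})$. The encoding in (a) can be chosen so that also $X_k=g_k(T_k)$ almost surely for every $k\in K$, and surely for every $k$ for which $J_k$ is decomposable.
\end{thm}

Only countably many $Y_j$ in (a) are nonzero. To recover \eqref{eq:neely}, let $h_k(y)=u_k(\sum_jy_j)$ when the sum lies in $L_k$ and this value lies in $V_k$, and let $h_k(y)$ be a fixed point of $V_k$ otherwise.

\begin{lem}\label{lem:approx}
Let $Z:\Omega\rightarrow[0,1]$ be $\script{H}_I$-measurable, where $I\subseteq J$ is nonempty.

a) $Z=f(\xi)$ for a Borel $f:\Can\rightarrow[0,1]$ and a sequence $\xi=(1_{A_i})_{i\in\N}$ of indicators of local sets for $I$.

b) For every probability measure $P$ there are rationals $q_m\in[0,1]$ and boxes $B_m$ for $I$ with $Z=\limsup_mq_m1_{B_m}$ almost surely. If $I$ is decomposable, the equality can be made sure.
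\end{lem}

\begin{IEEEproof}
The events that lie in a sigma algebra generated by countably many local sets for $I$ form a sigma algebra, which is therefore $\script{H}_I$. Apply this to the events $\{Z<q\}$ for rational $q$. The Doob-Dynkin lemma then gives (a).

For (b), call a function \emph{elementary} if it takes rational values in $[0,1]$ and is determined by the indicators of finitely many local sets for $I$. By martingale convergence, rounded versions $Z_n$ of $\mathbb{E}[Z\mid\xi_1,\ldots,\xi_n]$ are elementary and converge to $Z$ almost surely.

If $I$ is decomposable we choose $Z_n$ differently. Take local $W_l:\Omega\rightarrow\Can$ with $\xi\in\{W_1,W_2,\ldots\}$ surely. Let $Z_n=2^{-n}\lfloor2^nf(W_l)\rfloor$, where $l\leq n$ is the least index with $W_l|n=\xi|n$, and let $Z_n=0$ if there is none. This function is elementary. For each $\omega$, the selected index is eventually the least $l$ with $W_l(\omega)=\xi(\omega)$. Hence $Z_n\rightarrow Z$ surely.

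In both cases, $Z_n$ is constant on each member of a finite partition of $\Omega$ into boxes. So it is the maximum of a nonempty finite list of functions $q1_B$. Concatenating these lists gives a sequence whose limit superior is $\limsup_nZ_n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fixed}]
If the representation in (a) holds, then $T_k$ is a countable sum of $\script{H}_{J_k}$-measurable functions. Since $u_k$ is Borel on $L_k$, \eqref{eq:constraints} follows.

Now assume \eqref{eq:constraints} and fix $P$ (for part (a) alone, any point mass will do). For each $k\in K$, Lemma \ref{lem:approx} with $I=J_k$ gives $X_k=f_k(\xi^k)$, as well as rationals $q_{k,m}$ and boxes $B_{k,m}$. Use the sure version when $J_k$ is decomposable. Let $r_{k,m}$ be the number of sides of $B_{k,m}$. Choose $c_k\in\Can$ such that $\script{U}_{c_k}$ is the graph of $f_k$.

Assign a set $A_i$ to each position $i\in\N$. For $k\in K$:
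\begin{enumerate}
\item The positions in $G_k$ receive $\emptyset$ or $\Omega$, so that their indicators spell $c_k$.
\item The positions in $G_k'$ receive, in order, the sets whose indicators form $\xi^k$.
\item For each $m$, the positions in $F_{k,q_{k,m},r_{k,m},m}$ receive the sides of $B_{k,m}$.
\end{enumerate}
For each of these positions choose $j(i)\in J_k$ with $A_i\in\script{H}_{j(i)}$. Every remaining position receives $A_i=\emptyset$ and an arbitrary $j(i)\in J$. Define
$$Y_j=\sum_{i:\,j(i)=j}2\cdot3^{-i}\,1_{A_i}.$$
This is an encoding, and $\sum_j\sup Y_j\leq\sum_i2\cdot3^{-i}=1$. Different $Y_j$ use disjoint sets of positions. Thus $T_k\in\Can$, and its $i$th digit is $1_{A_i}$ if $j(i)\in J_k$ and is $0$ otherwise.

Let $L_k=\{t\in\Can:t_{G_k}=c_k\}$. This set is compact, and on it $u_k(t)=f_k(t_{G_k'})$, which is Borel. Items 1 and 2 give $T_k\in L_k$ and $u_k(T_k)=f_k(\xi^k)=X_k$. This proves (a). By item 3, the term of \eqref{eq:g} indexed by $(q_{k,m},r_{k,m},m)$ equals $q_{k,m}1_{B_{k,m}}$ at $t=T_k$, and all other terms vanish there. Hence $g_k(T_k)=\limsup_mq_{k,m}1_{B_{k,m}}$, which proves (b).
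\end{IEEEproof}

Suppose $J$ is countable and $b_j=\sup Y_j$ satisfies $\sum_jb_j\leq1$. Then $T_k$ is the value at $Y$ of the continuous map $y\mapsto\sum_{j\in J_k}\min(y_j,b_j)$. A function of class $\alpha$ applied to $T_k$ therefore gives a decoder of class $\alpha$. So the lower bounds on decoders in the next two sections also apply to additive representations.

\section{Sure representations of bounded class}\label{sec:gap}

Throughout this section we make the following assumption.

\begin{assumption}\label{as:borel}
$(\Omega,\script{F})$ is a Borel space, $J$ is countable, and each $\script{H}_j$ is countably generated.
\end{assumption}

\begin{thm}\label{thm:gap}
Suppose Assumption \ref{as:borel} holds. Let $V$ be a Borel space and let $X:\Omega\rightarrow V$ be $\script{H}_J$-measurable. The following are equivalent.

a) $X$ is piecewise local.

b) One Borel function is a decoder for every statistic of $X$.

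c) There is a countable ordinal $\alpha$ such that every binary statistic of $X$ has a decoder of class $\alpha$.
\end{thm}

By Lemma \ref{lem:standard}a we may take $V=\Can$. Composing with the injection or its left inverse preserves both the collection of statistics and the property of being piecewise local.

\begin{IEEEproof}[Proof that (a) implies (b), and (b) implies (c)]
Take $W_n$ as in \eqref{eq:piecewise}, and write $X=f_0(\xi)$ as in Lemma \ref{lem:approx}a. For a statistic $f(X)$, consider the local functions $\xi_i$, $W_n$, and $f(W_n)$. Assign to them distinct pairs $(j,l)\in J\times\N$, so that each function is measurable for its index $j$. The assignment can be made independently of $f$, by giving $W_n$ and $f(W_n)$ the same $j$. Lemma \ref{lem:record} provides an encoding in which each of these functions equals $e_l(Y_j)$ for its pair.

For $y\in[0,1]^J$, let $a_i(y)$, $w_n(y)$, and $z_n(y)$ be the values $e_l(y_j)$ for the pairs assigned to $\xi_i$, $W_n$, and $f(W_n)$. Put $x(y)=f_0((1_{\{a_i(y)=1\}})_{i\in\N})$. Define $h(y)=z_n(y)$ for the least $n$ with $w_n(y)=x(y)$, and $h(y)=0$ if there is none. Then $h$ is Borel, does not depend on $f$, and satisfies $h(Y)=f(X)$. This proves (b). Lemma \ref{lem:standard}d shows that (b) implies (c).
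\end{IEEEproof}

For the remaining implication, we build a compact system in which no encoding reduces complexity. We then show that it embeds in $\Omega$ whenever $X$ is not piecewise local.

\subsection{A compact model}

For $n\geq0$ choose a word $s_n$ of length $n$ and a label $\ell_n\in J$ such that
\begin{equation}\label{eq:dense}
\mbox{for every word $t$ and every $j\in J$, some $s_n$ with $\ell_n=j$ extends $t$.}
\end{equation}
To do so, list all pairs $(t,j)$, with repetitions, so that the $n$th word has length at most $n$, and pad with zeros.

Let $\script{T}_n$ be the graph on $\{0,1\}^n$ whose edges are $\{s_m0w,s_m1w\}$ for $m<n$ and $|w|=n-m-1$. Give such an edge the label $\ell_m$. The graph $\script{T}_{n+1}$ consists of two copies of $\script{T}_n$, obtained by appending $0$ or $1$, joined by the single edge $\{s_n0,s_n1\}$. Hence each $\script{T}_n$ is a tree.

For words of equal length, write $t\sim_jt'$ if they are equal or are joined by a path whose edges all have label $j$. Appending a word to both ends of an edge gives an edge with the same label. Truncating both ends gives either an edge with the same label or a single vertex. Therefore
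\begin{equation}\label{eq:compatible}
t\sim_jt'\ \Longrightarrow\ tw\sim_jt'w\ \mbox{ and }\ t|m\sim_jt'|m
\end{equation}
for all words $w$ and all $m\leq|t|$.

For $x\in\Can$ let $v_j(x)$ be the sequence of the $\sim_j$-classes of the words $x|n$. This defines a continuous map into a countable product of finite discrete spaces. Its range $\Lambda_j$ is compact and metrizable. By \eqref{eq:compatible}, $t\sim_jt'$ implies $v_j(tx)=v_j(t'x)$ for all $x\in\Can$. It follows that $v_j([t])$ consists of all points of $\Lambda_j$ whose entry at level $|t|$ is the class of $t$. In particular, $v_j([t])$ is open in $\Lambda_j$ and depends only on that class.

Call a word $t$ of length $n$ \emph{$j$-blind} if $\ell_n=j$ and $t\sim_js_n$. The digit that follows such a word is invisible to $v_j$, because
\begin{equation}\label{eq:blind}
t0\sim_js_n0\sim_js_n1\sim_jt1.
\end{equation}

\begin{lem}\label{lem:section}
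There is a Borel map $\rho:\Can\rightarrow\Can$ with the following property. For every family of Borel functions $\theta_j:\Lambda_j\rightarrow[0,1]$, $j\in J$, there is a continuous $\psi:\Can\rightarrow\Can$ such that $\rho\circ\psi$ is the identity and every $\theta_j\circ v_j\circ\psi$ is continuous.
\end{lem}

\begin{IEEEproof}
Let $j_1,j_2,\ldots$ list each element of $J$ infinitely often. Read $x\in\Can$ in stages, starting with $n_0=0$. At stage $m$, find the least $n\geq n_{m-1}$ such that $x|n$ is $j_m$-blind and $x_{n+1}=1$. Output the digit $x_{n+2}$ and set $n_m=n+2$. Let $\rho(x)$ be the output sequence if every stage ends, and the zero sequence otherwise. This map is Borel.

Given the $\theta_j$, Lemma \ref{lem:standard}c provides dense open sets $O_m\subseteq\Lambda_{j_m}$ such that each $\theta_j$ has a continuous restriction to $\cap_{m:j_m=j}O_m$. For each word $z$ we construct a word $t_z$, starting with the empty word when $z$ is empty. We maintain the property that on every $x\in[t_z]$ the first $|z|$ stages output $z$ and finish with $n_{|z|}=|t_z|$.

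Suppose $t=t_z$ is defined, where $|z|=m-1$, and put $j=j_m$. The open set $v_j([t])$ meets $O_m$. By continuity of $v_j$, some extension $tw$ satisfies $v_j([tw])\subseteq O_m$. By \eqref{eq:dense} we can lengthen $w$ so that $tw$ is $j$-blind.

Starting from $t$, append the digits of $w$ one at a time, but substitute $0$ whenever the word built so far is $j$-blind. Call the result $tw'$. Induction using \eqref{eq:compatible} and \eqref{eq:blind} gives $tw'\sim_jtw$. Thus $tw'$ is $j$-blind and $v_j([tw'])\subseteq O_m$. Define
$$t_{zb}=tw'1b\quad\forall b\in\{0,1\}.$$
For $x\in[t_{zb}]$ and $|t|\leq n<|tw'|$, we have $x_{n+1}=0$ whenever $x|n$ is $j$-blind. So stage $m$ selects $n=|tw'|$, outputs $b$, and finishes at $|t_{zb}|$, as required.

For $z\in\Can$ let $\psi(z)$ be the point that extends every $t_{z|m}$. Then $\psi$ is continuous and $\rho(\psi(z))=z$. The continuous map $v_j\circ\psi$ takes values in $\cap_{m:j_m=j}O_m$, so $\theta_j\circ v_j\circ\psi$ is continuous.
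\end{IEEEproof}

\subsection{Embedding the model}

Write $\script{H}_j=\sigma(\pi_j)$ with $\pi_j:\Omega\rightarrow\Can$. By Lemma \ref{lem:standard}a, give $\Omega$ a complete separable metric that generates $\script{F}$ and makes $X$ and all the $\pi_j$ continuous.

\begin{lem}\label{lem:embed}
If $X:\Omega\rightarrow\Can$ is not piecewise local, there are continuous maps $\varphi:\Can\rightarrow\Omega$ and $c_j:\Lambda_j\rightarrow\Can$ such that $X\circ\varphi$ is injective and $\pi_j\circ\varphi=c_j\circ v_j$ for all $j\in J$.
\end{lem}

\begin{IEEEproof}
Call a Borel set $N\subseteq\Omega$ \emph{thin} if there are countably many local functions $W_n$ with $X(\omega)\in\{W_1(\omega),W_2(\omega),\ldots\}$ for all $\omega\in N$. Countable unions of thin sets are thin, and $\Omega$ is not thin.

\emph{Step 1.} Suppose $A\subseteq\Omega$ is analytic and is contained in no thin set. We claim that for every $j$ there are $\omega,\omega'\in A$ with
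\begin{equation}\label{eq:twins}
\pi_j(\omega)=\pi_j(\omega'),\qquad X(\omega)\neq X(\omega').
\end{equation}
Otherwise, for each $i$, the analytic sets $\pi_j(A\cap\{d_i(X)=0\})$ and $\pi_j(A\cap\{d_i(X)=1\})$ are disjoint. Separating them by Lemma \ref{lem:standard}b, for all $i$, gives a Borel $w:\Can\rightarrow\Can$ with $X=w(\pi_j)$ on $A$. Then $A$ lies in the thin set $\{X=w(\pi_j)\}$, a contradiction.

\emph{Step 2.} A \emph{configuration} on $\script{T}_n$ is a family of points $(\omega_t)_{t\in\{0,1\}^n}$ of $\Omega$ such that $\pi_j(\omega_t)=\pi_j(\omega_{t'})$ whenever $\{t,t'\}$ is an edge with label $j$. A family of open sets $(U_t)_{t\in\{0,1\}^n}$ is \emph{large} if for every thin $N$ there is a configuration with $\omega_t\in U_t\setminus N$ for all $t$.

Let $(U_t)$ be large, let $a\neq b$ be vertices, and let $\eta>0$. We claim there is a large family $(U_t')$ with
\begin{equation}\label{eq:refine}
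\overline{U_t'}\subseteq U_t\ \mbox{ and }\ \operatorname{diam}U_t'\leq\eta\ \ \forall t,\qquad X(U_a')\cap X(U_b')=\emptyset.
\end{equation}
Fix a countable base for $\Omega$. There are countably many families of basic open sets that satisfy \eqref{eq:refine}. Suppose none is large. Choose a thin set witnessing this for each family, and let $N$ be the union of these sets.

Let $\script{Z}$ be the Borel set of configurations with $\omega_t\in U_t\setminus N$ for all $t$, and let $A$ be its projection onto coordinate $a$. The set $A$ is analytic. It is contained in no thin set $N'$, as we see by applying largeness of $(U_t)$ to $N\cup N'$.

Let $\{a,a'\}$ be the first edge on the path from $a$ to $b$, and let $j$ be its label. By Step 1 there are $(\omega_t),(\omega_t')\in\script{Z}$ such that $\omega_a$ and $\omega_a'$ satisfy \eqref{eq:twins}. Deleting $\{a,a'\}$ splits the tree into two components, one containing $a$ and the other containing $a'$ and $b$. Use $\omega_t'$ on the first component and $\omega_t$ on the second. The resulting family belongs to $\script{Z}$, since $\pi_j(\omega_a')=\pi_j(\omega_a)=\pi_j(\omega_{a'})$.

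At least one of $X(\omega_a)$ and $X(\omega_a')$ differs from $X(\omega_b)$. So some member of $\script{Z}$ has different values of $X$ at $a$ and $b$. Small basic neighborhoods of its points satisfy \eqref{eq:refine} and contain a configuration that avoids $N$. This contradicts the choice of $N$ and proves the claim.

\emph{Step 3.} At level $0$, the family consisting of $\Omega$ is large. If $(U_t)$ is large at level $n$, then assigning $U_t$ to both $t0$ and $t1$ gives a large family at level $n+1$. Indeed, a configuration can be duplicated by setting $\omega_{t0}=\omega_{t1}=\omega_t$. Apply Step 2 in turn to all pairs of distinct vertices at level $n+1$.

By recursion we obtain a large family at every level, with $\overline{U_{t0}}\cup\overline{U_{t1}}\subseteq U_t$, with $\operatorname{diam}U_t\leq2^{-|t|}$ for $|t|\geq1$, and with the sets $X(U_t)$ pairwise disjoint on each level. Let $\varphi(x)$ be the unique point of $\cap_nU_{x|n}$. Then $\varphi$ is continuous and $X\circ\varphi$ is injective.

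Suppose $v_j(x)=v_j(x')$. For each $n$ choose a configuration $(\omega_t^n)$ in the family at level $n$. Since $x|n\sim_jx'|n$, we have $\pi_j(\omega^n_{x|n})=\pi_j(\omega^n_{x'|n})$. Letting $n\rightarrow\infty$ gives $\pi_j(\varphi(x))=\pi_j(\varphi(x'))$. Hence $\pi_j\circ\varphi=c_j\circ v_j$ for some map $c_j$. This map is continuous, because a continuous surjection between compact metrizable spaces is a quotient map.
\end{IEEEproof}

\begin{IEEEproof}[Proof that (c) implies (a) in Theorem \ref{thm:gap}]
Suppose $X$ is not piecewise local, and fix a countable ordinal $\alpha$. Take $\rho$ from Lemma \ref{lem:section} and $\varphi,c_j$ from Lemma \ref{lem:embed}. Choose a Borel $F\subseteq\Can$ whose indicator is not of class $\alpha$. Since $X\circ\varphi$ is a homeomorphism onto a compact set, $E=(X\circ\varphi)(\rho^{-1}(F))$ is Borel, and $1_E\circ X\circ\varphi=1_F\circ\rho$.

Suppose $1_E(X)=h(Y)$ for an encoding $Y$. By the Doob-Dynkin lemma, $Y_j=\gamma_j(\pi_j)$ with $\gamma_j:\Can\rightarrow[0,1]$ Borel. Apply Lemma \ref{lem:section} to $\theta_j=\gamma_j\circ c_j$. Each $Y_j\circ\varphi\circ\psi=\theta_j\circ v_j\circ\psi$ is then continuous, and
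$$1_F=1_F\circ\rho\circ\psi=h\circ(Y\circ\varphi\circ\psi).$$
Therefore $h$ is not of class $\alpha$. As $\alpha$ was arbitrary, (c) fails.
\end{IEEEproof}

\begin{cor}\label{cor:gap}
Under Assumption \ref{as:borel}, exactly one of the following holds.

a) $J$ is decomposable, and every $\script{H}_J$-measurable $Z:\Omega\rightarrow[0,1]$ surely equals $g_1(\sum_jY_j)$ for some encoding $Y$. In particular, every such $Z$ has a decoder of class two.

b) For every countable ordinal $\alpha$, some event in $\script{H}_J$ has an indicator with no decoder of class $\alpha$.
\end{cor}

\begin{IEEEproof}
If $J$ is decomposable, use Theorem \ref{thm:fixed}b and the paragraph after its proof. Otherwise some $\script{H}_J$-measurable $X:\Omega\rightarrow\Can$ is not piecewise local, and Theorem \ref{thm:gap} gives (b). Taking $\alpha=2$ shows that the two cases exclude each other.
\end{IEEEproof}

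\section{Almost sure representations of class one}\label{sec:one}

Fix a probability measure $P$ on $(\Omega,\script{F})$. For countable $J$, Theorem \ref{thm:fixed} always provides almost sure decoders of class two. This section determines when class one suffices, under the following assumption.

\begin{assumption}\label{as:separable}
$J$ is countable, and each $\script{H}_j$ is separable in the pseudometric $P[A\triangle A']$.
\end{assumption}

Every subsigma algebra of a Borel space is separable in this sense, whether or not it is countably generated.

\begin{thm}\label{thm:one}
Suppose Assumption \ref{as:separable} holds. Let $V$ be a Borel space and let $X:\Omega\rightarrow V$ be $\script{H}_J$-measurable. The following are equivalent.

a) For every $D\in\script{H}_J$ with $P[D]>0$, there are a box $B$ and a local function $W:\Omega\rightarrow V$ such that $P[D\cap B]>0$ and $X=W$ almost surely on $D\cap B$.

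b) Every statistic of $X$ has an almost sure decoder of class one.

c) Every binary statistic of $X$ has an almost sure decoder of class one.
\end{thm}

As before we may take $V=\Can$. It is clear that (b) implies (c).

\begin{IEEEproof}[Proof that (a) implies (b)]
Define $D_\alpha=\Omega\setminus\cup_{\beta<\alpha}B_\beta$ by recursion on countable ordinals. As long as $P[D_\alpha]>0$, let $B_\alpha$ and $W_\alpha$ be given by (a) for $D_\alpha$. The events $D_\alpha\cap B_\alpha$ are disjoint and have positive probability. So the recursion stops at a countable ordinal $\gamma$ with $P[D_\gamma]=0$.

Fix a statistic $f(X)$. Apply Lemma \ref{lem:record} to the functions $f(W_\alpha)$ and the indicators of the sides of the $B_\alpha$, for $\alpha<\gamma$. We obtain an encoding $Y$, continuous functions $c_\alpha:[0,1]^J\rightarrow[0,1]$, and open sets $O_\alpha\subseteq[0,1]^J$ with $f(W_\alpha)=c_\alpha(Y)$ and $B_\alpha=\{Y\in O_\alpha\}$. Here $O_\alpha$ is a finite intersection of sets $\{y:e_l(y_j)>1/2\}$.

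Define $h=c_\alpha$ on $O_\alpha\setminus\cup_{\beta<\alpha}O_\beta$, and $h=0$ outside $\cup_{\alpha<\gamma}O_\alpha$. These countably many pieces are $F_\sigma$ sets, and the restriction of $h$ to each is continuous. By Lemma \ref{lem:standard}e, $h$ has class one. On $D_\alpha\cap B_\alpha$ we have $h(Y)=f(W_\alpha)=f(X)$ almost surely, and these events cover almost all of $\Omega$.
\end{IEEEproof}

\begin{IEEEproof}[Proof that (c) implies (a)]
\emph{Step 1: Boxes on which an event is decided.} We show that (c) implies:
\begin{quote}
$(\ast)$ For every $D\in\script{H}_J$ with $P[D]>0$ and every $E\in\sigma(X)$, there is a box $B$ such that $P[D\cap B]>0$ and $1_E$ is almost surely constant on $D\cap B$.
\end{quote}
Write $1_E=h(Y)$ almost surely, with $h$ of class one. Let $S$ be the support of the conditional law of $Y$ given $D$. By Lemma \ref{lem:standard}e, some basic open set $O$ of the product topology meets $S$ and is such that $h$ has oscillation less than $1$ on $O\cap S$. The box $B=\{Y\in O\}$ has the required properties.

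Now fix $D\in\script{H}_J$ with $P[D]>0$ and put $Q=P[\,\cdot\mid D]$. In the rest of the proof, ``almost surely'' refers to $Q$. We must find a box of positive $Q$-measure on which $X$ almost surely equals a local function.

\emph{Step 2: Covering small events by local sets.} We find indices $j_1,\ldots,j_r$, a box $B_0$ with $\beta=Q[B_0]>0$, and $\delta>0$ with the following property. For every $E\in\sigma(X)$ with $Q[E]<\delta$ there are $N_i\in\script{H}_{j_i}$ such that
\begin{equation}\label{eq:cover}
E\cap B_0\subseteq\bigcup_{i=1}^rN_i\ \mbox{ almost surely},\qquad\sum_{i=1}^rQ[N_i]<\frac{\beta}{8r}.
\end{equation}

Let $M$ and $M_j$ be $\sigma(X)$ and $\script{H}_j$ modulo $Q$-null sets. With the operation $\triangle$ and the metric $Q[A\triangle A']$ they are Polish groups. Separability of $M_j$ follows from Assumption \ref{as:separable} and $Q\leq P/P[D]$. Fix a countable dense subset of each $M_j$.

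Consider the countably many finite lists $\tau=((j_i,A_i))_{i=1}^r$ in which $A_i$ belongs to the dense subset of $M_{j_i}$ and $\beta_\tau=Q[\cap_iA_i]>0$. Let $M^\tau$ be the set of $E\in M$ for which there are $A_i'\in M_{j_i}$ with
\begin{equation}\label{eq:witness}
\sum_{i=1}^rQ[A_i\triangle A_i']<\frac{\beta_\tau}{16r},\qquad Q\Big[E\cap\bigcap_{i=1}^rA_i'\Big]=0.
\end{equation}
The set $M^\tau$ is the projection of a Borel set, so it is analytic. By $(\ast)$, for each $E\in M$ either $E$ or $E^c$ is almost surely disjoint from a box of positive measure. Approximating the sides of that box shows that $E$ or $E^c$ lies in some $M^\tau$. Complementation is an isometry of $M$, so by the Baire category theorem some $M^\tau$ is nonmeager. Fix this $\tau$ and let $B_0=\cap_iA_i$.

By Lemma \ref{lem:standard}f there is $\delta>0$ such that every $E\in M$ with $Q[E]<\delta$ equals $E'\triangle E''$ for some $E',E''\in M^\tau$. Let $A_i'$ and $A_i''$ be their witnesses in \eqref{eq:witness}. Then $E$ is almost surely disjoint from $\cap_i(A_i'\cap A_i'')$. The sets $N_i=A_i\setminus(A_i'\cap A_i'')$ satisfy \eqref{eq:cover}.

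\emph{Step 3: Averaging the covers.} Choose $\epsilon\in(0,1)$ with $\epsilon/\delta<\beta/(8r)$. Fix $n\in\N$. On an auxiliary finite probability space, let $\Sigma\subseteq\{0,1\}^n$ contain each word independently with probability $\epsilon$. Write $\avg$ for expectation over $\Sigma$. The variables
$$\chi_t=\frac{1_{\{t\in\Sigma\}}-\epsilon}{\sqrt{\epsilon(1-\epsilon)}},\qquad t\in\{0,1\}^n,$$
are orthonormal.

The event $E_\Sigma=\{X|n\in\Sigma\}$ satisfies $\avg Q[E_\Sigma]=\epsilon$. When $Q[E_\Sigma]<\delta$, let $N_i^\Sigma$ be sets as in \eqref{eq:cover} for $E_\Sigma$. Otherwise let $N_1^\Sigma=\Omega$ and let the other sets be empty. By the Markov inequality, the second case has auxiliary probability at most $\epsilon/\delta$. Define the $\script{H}_{j_i}$-measurable functions
$$m_i^n=\avg\big[1_{N_i^\Sigma}\big],\qquad a_{i,t}=\avg\big[1_{N_i^\Sigma}\,\chi_t\big].$$
Bessel's inequality gives $\sum_ta_{i,t}^2\leq1$ at every $\omega$. Also
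\begin{equation}\label{eq:mass}
\sum_{i=1}^r\int m_i^n\,dQ\leq\frac{\beta}{8r}+\frac{\epsilon}{\delta}<\frac{\beta}{4r}.
\end{equation}

For almost every $\omega\in B_0$, the word $t=X(\omega)|n$ satisfies $1_{\{t\in\Sigma\}}\leq\sum_i1_{N_i^\Sigma}(\omega)$ for all values of $\Sigma$. Multiply this by the nonnegative quantity
$$\frac{1_{\{t\in\Sigma\}}}{\epsilon}=1+\sqrt{\frac{1-\epsilon}{\epsilon}}\,\chi_t$$
and average over $\Sigma$. Using $|a|/\sqrt\epsilon\leq1/(4r)+ra^2/\epsilon$, we obtain at $\omega$
\begin{equation}\label{eq:bessel}
1\leq\sum_{i=1}^r\Big(m_i^n+\frac{|a_{i,t}|}{\sqrt\epsilon}\Big)\leq\frac14+\sum_{i=1}^rm_i^n+\frac r\epsilon\sum_{i=1}^ra_{i,t}^2.
\end{equation}
For a word $w$ with $|w|\leq n$, let $\mu_i^n(w)$ be the sum of $a_{i,t}^2$ over the words $t\in\{0,1\}^n$ that extend $w$. These functions take values in $[0,1]$, and $\mu_i^n(w)=\mu_i^n(w0)+\mu_i^n(w1)$ when $|w|<n$. By \eqref{eq:bessel},
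\begin{equation}\label{eq:linear}
\frac34\leq\sum_{i=1}^rm_i^n+\frac r\epsilon\sum_{i=1}^r\mu_i^n(w)\quad\mbox{almost surely on }B_0\cap\{X\in[w]\}.
\end{equation}

\emph{Step 4: A finite list of local functions.} By a diagonal argument, choose a subsequence of $n$ along which all the $m_i^n$ and $\mu_i^n(w)$ converge weakly in $L^2(Q)$. The limits $m_i$ and $\mu_i(w)$ have $\script{H}_{j_i}$-measurable versions with values in $[0,1]$. Weak limits preserve the additivity relations, the bound \eqref{eq:mass}, and the linear inequalities \eqref{eq:linear}. Outside a null set in $\script{H}_{j_i}$, the numbers $\mu_i(w)$ are therefore the masses of the cylinders $[w]$ under a Borel measure $\mu_i$ on $\Can$ of total mass at most $1$. Set $\mu_i=0$ on that null set.

Consider the box
$$B_1=B_0\cap\bigcap_{i=1}^r\{m_i\leq1/(4r)\}.$$
By \eqref{eq:mass} and the Markov inequality, $Q[B_1]\geq\beta-4r\sum_i\int m_i\,dQ>0$. Almost surely on $B_1$, the limit of \eqref{eq:linear} gives $\sum_i\mu_i([X|l])\geq\epsilon/(2r)$ for every $l$. Let $l\rightarrow\infty$. Almost surely on $B_1$, some $i$ satisfies
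$$\mu_i(\{X\})\geq c,\qquad\mbox{where } c=\epsilon/(2r^2).$$

For integers $1\leq l\leq1/c$, let $W_{i,l}$ be the least $x\in\Can$ with $\mu_i(\Can\cap[0,x])\geq lc$, or $1$ if there is none. This quantile is $\script{H}_{j_i}$-measurable. A jump of size at least $c$ in the distribution function of $\mu_i$ reaches or crosses one of the levels $lc$ from below. So every atom of mass at least $c$ is one of the $W_{i,l}$. Thus, almost surely on $B_1$, the value of $X$ belongs to a finite list of local functions.

\emph{Step 5: Reducing the list.} Among all boxes $B$ with $Q[B]>0$ and all lists of local functions with $X\in\{W_1,\ldots,W_p\}$ almost surely on $B$, choose a box and a list with $p$ least. Suppose $p\geq2$. By minimality, $Q[B\cap\{W_1\neq W_2\}]>0$. After possibly exchanging $W_1$ and $W_2$, there is a rational $q$ for which the box
$$B'=B\cap\{W_1<q\}\cap\{W_2\geq q\}$$
has positive measure. Apply $(\ast)$ to $D\cap B'$ and the event $\{X<q\}$. This gives a box $B''\subseteq B'$ of positive $Q$-measure on which either $X<q$ almost surely or $X\geq q$ almost surely. On $B''$ we can drop $W_2$ from the list in the first case and $W_1$ in the second. This contradicts minimality. Hence $p=1$, which proves (a).
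\end{IEEEproof}

\section{Stochastic control}\label{sec:control}

Let $(\Omega,\script{F},P)$ be a probability space, let $\script{G}\subseteq\script{F}$ be a sigma algebra, and let $S_1,S_2,\ldots$ be random elements of a measurable space $(\Omega_S,\script{F}_S)$. Identify the Borel space of decisions with a Borel subset of $[0,1]$. Following \cite{neely}, a sequence of decisions $(X_k)_{k\in\N}$ is \emph{causal and measurable} if it satisfies \eqref{eq:constraints} with
$$\script{H}_0=\script{G},\qquad\script{H}_j=\sigma(S_j)\ \ \forall j\in\N,\qquad J_k=\{0,1,\ldots,k\}.$$

\begin{cor}\label{cor:register}
For every causal and measurable $(X_k)_{k\in\N}$ there are a $\script{G}$-measurable $R:\Omega\rightarrow[0,1]$ and measurable $\theta_k:\Omega_S\rightarrow[0,1]$ such that \eqref{eq:register} holds surely and $X_k=g_k(T_k)$ almost surely, for all $k$.
\end{cor}

\begin{IEEEproof}
Apply Theorem \ref{thm:fixed}, put $R=Y_0$, and write $Y_k=\theta_k(S_k)$ by the Doob-Dynkin lemma.
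\end{IEEEproof}

Since \eqref{eq:register} reproduces the decisions at every outcome, it preserves any system constraint $X_k\in C(S_k)$ that they satisfy. The \emph{canonical model} has $\Omega=[0,1]\times\Omega_S^{\N}$ with the product sigma algebra, coordinates $U,S_1,S_2,\ldots$, and $\script{G}=\sigma(U)$.

\begin{cor}\label{cor:canonical}
Consider the canonical model, where $\Omega_S$ is a Borel space. Decoders at slot $k$ refer to the family $(\script{H}_j)_{j\in J_k}$.

a) If $\Omega_S$ is countable, then Corollary \ref{cor:register} holds with $X_k=g_k(T_k)$ surely for all $k$.

b) If $\Omega_S$ is uncountable, then for every $k$ and every countable ordinal $\alpha$, some causal and measurable binary decision $X_k$ has no decoder of class $\alpha$.

c) If $U,S_1,\ldots,S_k$ are independent with atomless laws, then some causal and measurable binary decision $X_k$ has no almost sure decoder of class one.
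\end{cor}

\begin{IEEEproof}
The element $X=(U,S_1,\ldots,S_k)$ generates $\script{H}_{J_k}$. In case (a), its value always belongs to the countable list of local functions $(U,s)$, $s\in\Omega_S^k$. So each $J_k$ is decomposable and Theorem \ref{thm:fixed}b applies.

In case (c), every local function $W$ is independent of some coordinate of $X$, and that coordinate has an atomless law. Hence $P[X=W]=0$, and Theorem \ref{thm:one} applies. In case (b), a product measure as in (c) exists. Under it, countably many events $\{X=W_n\}$ cannot cover $\Omega$. Thus $X$ is not piecewise local, and Theorem \ref{thm:gap} applies.
\end{IEEEproof}

In particular, the functions $u_k$ of Theorem \ref{thm:fixed} cannot be replaced by fixed Borel functions, and the $g_k$ cannot be replaced by functions of class one.

Theorem \ref{thm:gap} also separates classes of decisions within one system. Let $\Omega=[0,1]^2$, let the coordinates $S_1,S_2$ be two channel gains, and let $\script{H}_j=\sigma(S_j)$. The best gain $\max(S_1,S_2)$ is piecewise local, so one Borel decoder serves all decisions based on it. The total gain $S_1+S_2$ agrees with each local function only on a Lebesgue null set. Binary decisions based on the total gain therefore need decoders of arbitrarily high class.

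\section{Counter-examples}\label{sec:counter}

\subsection{A decomposable system that needs class two}

This example shows that class two in Corollary \ref{cor:gap}a cannot be lowered, even if a null set of errors is allowed. On $\Omega=[0,1]^{\N}\times\N$, let $U=(U_n)_{n\in\N}$ have independent uniform entries, and let $N$ be independent of $U$ with $P[N=n]=2^{-n}$. Put $J=\{1,2\}$, $\script{H}_1=\sigma(U)$, and $\script{H}_2=\sigma(U_N)$. The element $X=(U,U_N)$ generates $\script{H}_J$, and its value belongs to the list $(U,U_n)$, $n\in\N$. So $J$ is decomposable.

Let $B=\{U\in A\}\cap\{U_N\in A'\}$ be a box of positive probability. Then $P[U\in A]>0$ and $A'$ has positive Lebesgue measure. Suppose $X=w(U)$ almost surely on $B$. Then for almost every $u\in A$ we have $(u,u_n)=w(u)$ for all $n$ with $u_n\in A'$. This is impossible, since almost every $u$ has two different entries in $A'$. Also $P[X=w(U_N)]=0$ for every measurable $w$, because given $N=n$ the entry $U_{n+1}$ is uniform and independent of $U_n$. Thus condition (a) of Theorem \ref{thm:one} fails for $D=\Omega$, and some event has no almost sure decoder of class one.

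\subsection{Two large sigma algebras with a continuous decoder}

This example shows that Assumptions \ref{as:borel} and \ref{as:separable} cannot simply be omitted. It iterates the one-time pad transfinitely. Let $\kappa$ be the initial ordinal of cardinality $2^{\aleph_0}$. Give $\Omega=\{0,1\}^\kappa$ the product sigma algebra $\script{F}$ and the measure under which the coordinates $x_\alpha$ are independent fair bits.

There are $\kappa$ events. Each depends on countably many coordinates, and these are bounded below $\kappa$ because $\kappa$ has uncountable cofinality. Split the infinite ordinals below $\kappa$ into $\kappa$ sets of size $\kappa$, one for each event. Place each event at an index in its set that lies above the coordinates on which it depends, and place $\emptyset$ at all other indices. This gives a list $(E_\alpha)$ of all events, indexed by the infinite $\alpha<\kappa$, in which $E_\alpha$ depends only on coordinates below $\alpha$. With $\oplus$ denoting addition modulo $2$, define
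$$\script{H}_1=\sigma(x_\alpha:\alpha\mbox{ infinite}),\qquad\script{H}_2=\sigma(x_\alpha\oplus1_{E_\alpha}:\alpha\mbox{ infinite}).$$

Every event is the symmetric difference of a set in $\script{H}_1$ and a set in $\script{H}_2$. Apply this to the binary digits of any measurable $Z:\Omega\rightarrow[0,1]$. We obtain an encoding with values in $\Can$ for which
$$Z=\sum_{i=1}^\infty2^{-i}\,|d_i(Y_1)-d_i(Y_2)|.$$
So one continuous function is a decoder for every $Z$.

On the other hand, let $X\in\Can$ be the sequence of coordinates with finite index. Take infinite $\alpha_1<\cdots<\alpha_n$. Both $x_{\alpha_n}$ and $x_{\alpha_n}\oplus1_{E_{\alpha_n}}$ are fair bits, and each is independent of the coordinates below $\alpha_n$. Those coordinates determine $X$ and the generators with indices $\alpha_1,\ldots,\alpha_{n-1}$. By induction on $n$, $X$ is independent of $\script{H}_1$ and is also independent of $\script{H}_2$. Its law is atomless, so $P[X=W]=0$ for every local $W$. Thus $X$ satisfies conditions (b) and (c) of Theorems \ref{thm:gap} and \ref{thm:one} but fails condition (a) of both.

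\section{Conclusion}

Countably many measurability constraints over arbitrary sigma algebras can be represented by fixed functions of sums of local variables. The fixed functions are upper semianalytic for sure equality and of class two for almost sure equality. For countably many countably generated sigma algebras on a Borel space, a random element admits one Borel decoder for all of its statistics exactly when it is piecewise local. For countably many separable sigma algebras, class one suffices almost surely for all statistics exactly when every event of positive probability meets some box in a set of positive probability on which the element is almost surely local. We do not characterize these properties for arbitrary sigma algebras, where the last example shows that different conditions would be needed.

\end{document}
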